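# One Half Is the Critical Observation Rate for Learning Parent-Gated Hierarchies in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A personal AI agent can request many permissions at once if it can predict which batches its user will approve. The permissions form a hierarchy, and each past user has answered only some of them. We study the parent-gated model with conditionally independent gates on a known directed acyclic graph with $m$ nodes. The set of answered nodes is independent of the user's features and decisions and contains each node with probability at least $\pi$. Its law is otherwise arbitrary. We show that the worst case over graphs and missingness laws changes at $\pi=1/2$.

For $\pi\ge 1/2$, all batch approval probabilities can be estimated from a number of users polynomial in $m$, the inverse accuracy and the metric entropy of the gates. For every fixed $\pi<1/2$, accuracy $1/m$ can require $m^{\Omega(\log m)}$ users. At $\pi=1/3$, constant accuracy can require exponentially many.

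For fixed $\pi>1/2$, we give a quasi-polynomial-time algorithm. It covers bounded generalized linear gates with known monotone Lipschitz links, including logistic gates, and every efficiently PAC-learnable class of Boolean gates. Among algorithms that use the gate learner as a black box, its exponent is optimal up to a constant for fixed $\pi<1$, and $\pi=1/2$ requires time exponential in $m$. Finally, for every fixed $\pi<1/2$, learning even the node marginals of monotone-link gates in polynomial time would solve noisy parity in polynomial time.

## 1 Introduction

Personal AI agents need permission for many actions, and asking about each action separately is a burden on the user. The permissions are also dependent, since an action can be authorized only if its prerequisites are. Cui, Ding and Bi (2026) describe these dependencies by a directed acyclic graph (DAG). They propose to learn a parent-gated model from the incomplete answers of earlier users, so that a new user can approve a personalized batch of actions in one step.

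Their theory assumes that each node is observed with probability at least some $\pi>0$, and it places no condition on which nodes are observed together. It leaves two questions open. First, the risk bound concerns individual nodes. The approval of a batch is a joint event, and its nodes may never have been shown to the same user. Second, the bound applies to a near-minimizer of a nonconvex risk, and the optimization guarantee assumes a Polyak–Łojasiewicz inequality. It does not say when incomplete answers can be used efficiently.

Earlier work bears on these questions from two directions. One concerns graphical models with missing values. Without features, the parent-gated model is the conjunctive Bayesian network of Beerenwinkel, Eriksson and Sturmfels (2007). Available-case estimators need a node and all its parents to be observed together (Balov, 2013). Other efficient methods assume that entries are erased independently (Moitra and Saks, 2013; Goel, Kane and Klivans, 2019). Under independent erasures, the sample complexity of population recovery changes its exponent at rate one half, but it is polynomial on both sides (Polyanskiy, Suresh and Wu, 2017).

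The other concerns intermediate supervision. Rivest and Sloan (1994) learn a circuit one gate at a time when each gate has polynomially many candidates. Recent results treat richer models when every example carries all its intermediate labels (Wies, Levine and Shashua, 2023; Joshi et al., 2025; Daniely, 2026; Doron-Arad, Mehalel and Mossel, 2026). Daniely leaves a form of incomplete supervision to future work.

In this paper, *we determine the observation rate that guarantees learnability for every hierarchy and every dependence among the missing entries.* The rate is one half, in two senses. Polynomially many users suffice for all batch probabilities exactly when $\pi\ge1/2$. A black-box reduction from learning a hierarchy to learning one Boolean gate can run in quasi-polynomial time exactly when $\pi>1/2$. Neither positive result restricts the depth or the number of parents, or needs the parents of a node to be observed together. Below one half we also prove hardness for the node marginals, for a concrete class of gates, assuming that noisy parity is hard.

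The positive results rest on the fact that an observed approval certifies all unobserved ancestors. A refusal remains ambiguous, and resolving it creates further learning tasks. A doubling argument shows that for fixed $\pi>1/2$ this recursion ends after $O(\log m)$ rounds.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

## 2 Proposed Problem and Method

### 2.1 Problem Setup

Let $G$ be a known DAG on $V=\{1,\dots,m\}$, $m\ge2$, numbered so that parents precede children. Roots that are always authorized are omitted. Write $a\preceq j$ if $a=j$ or $a$ belongs to the set $\mathrm{Anc}(j)$ of ancestors of $j$. For $S\subseteq V$, let ${\downarrow}S$ consist of $S$ and all its ancestors. A set $K$ is *closed* if $K={\downarrow}K$.

A user has features $X\in\mathcal X\subseteq\mathbb R^d$, and node $j$ has an unknown *gate* $q_j:\mathcal X\to[0,1]$. Given $X$, the variables $B_j\sim\mathrm{Bernoulli}(q_j(X))$ are independent, and the user's decisions are
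$$Y_j=\prod_{a\preceq j}B_a .$$
With logistic gates, this is the model for the decisions in the first simulation of Cui, Ding and Bi. The probability that the user approves the whole batch $S$ is
$$\eta_S(x)=\prod_{a\in{\downarrow}S}q_a(x),$$
and $\eta_j=\eta_{\{j\}}$ is a node marginal.

For each training user we see $(X,O,Y_O)$, where the *mask* $O\subseteq V$ is the set of answered nodes. Estimated gates $\hat q$ define $\hat\eta_S$ by the same product, so they never violate the hierarchy. Our loss is
$$L(\hat q,q)=\mathbb E_X\max_{S\subseteq V}|\hat\eta_S(X)-\eta_S(X)| .$$
It dominates the squared marginal loss $d_2(\hat\eta,\eta)^2=m^{-1}\sum_j\mathbb E(\hat\eta_j-\eta_j)^2$ used by Cui, Ding and Bi.

### 2.2 The Proposed Method

We call the method STAIR, for Staged Training with Ancestor Imputation by Recursion. It is given a rate $\pi>1/2$ and sets
$$\gamma=\frac{2\pi-1}{8},\qquad t=1+\Big\lfloor\frac{\log m}{\log(1+2\gamma)}\Big\rfloor,\qquad N=\big\lceil\gamma^{-2}(m+\log(40mt))\big\rceil .$$

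A *task* is a pair $(K,j)$ with $K$ closed, $\mathrm{Anc}(j)\subseteq K$ and $j\notin K$. It asks for the gate $q_j$ among users who approve $K$. Under a mask $O\ni j$, we check the answers in $K\cap O$. If they are all approvals, they certify the set
$$K^O={\downarrow}(K\cap O)\subseteq K .$$
Let $a_1<\dots<a_k$ be the nodes of $\mathrm{Anc}(j)\setminus K^O$. Any of them could explain a refusal at $j$. The *subtasks* of $(K,j)$ under $O$ are the tasks
$$\big(K^O\cup\{a_1,\dots,a_{i-1}\},\ a_i\big),\qquad i=1,\dots,k. \tag{1}$$

**Step 1: order the tasks.** Put $\mathcal S_0=\emptyset$. A mask is *$r$-good* for $(K,j)$ if it contains $j$ and all the subtasks (1) lie in $\mathcal S_{r-1}$. For each $r=1,\dots,t$, take the masks of $N$ fresh users. Let $\mathcal S_r$ consist of $\mathcal S_{r-1}$ and all tasks for which at least $2\gamma N$ of these masks are $r$-good. The sets $\mathcal S_r$ are never listed. Membership is decided recursively when needed.

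**Step 2: sample tasks.** A random stage-$t$ task is $(\mathrm{Anc}(j),j)$ with $j$ uniform on $V$. To pass from stage $r$ to stage $r-1$, draw a fresh mask and a uniform node $a$. If the mask is $r$-good and one of the subtasks has node $a$, move to that subtask. Otherwise the draw is *void* at stage $r-1$ and all lower stages.

**Step 3: fit the gates.** For $r=1,\dots,t$ and each $j$, fit a function $\hat q_{r,j}$ to independent triples $(X,W,Z)$. To form a triple, draw a stage-$r$ task and a fresh user. *Accept* the user if the task is $(K,j)$ for some $K$, the user's mask is $r$-good for it, and $Y_a=1$ for all $a\in K\cap O$. For an accepted user, put
$$W=\prod_{i=1}^k\hat q_{r-1,a_i}(X),\qquad Z=Y_j .$$
Otherwise put $W=Z=0$. The fit uses the single-gate learner of Lemma 3, with a tolerance that grows geometrically in $r$ (Section B.3). The output is $\hat q_j=\hat q_{t,j}$.

## 3 Theoretical Analysis

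### 3.1 Setup and Assumptions

**Assumption 1 (observation rate $\pi$).** Users are i.i.d. and follow the model of Section 2.1. The mask $O$ is independent of $(X,B_1,\dots,B_m)$, and $\mathbb P(j\in O)\ge\pi$ for every $j$.

The laws of $X$ and $O$ are arbitrary and unknown. In particular, the events $\{j\in O\}$ may be dependent, as they are when each user receives one of several questionnaires. Our lower bounds hold even when the law of $O$ is known.

**Assumption 2 (learnable gates).** One of the following holds.

- (a) *Monotone-link gates.* Each gate is $q_j(x)=\sigma_j(\beta_j^\top x)$, where $\sigma_j:\mathbb R\to[0,1]$ is known, nondecreasing and 1-Lipschitz. There is a known $\Gamma\ge2$ with $\|x\|\le\Gamma$ and $\|\beta_j\|\le\Gamma$.
- (b) *Boolean gates.* Each gate belongs to a known class of $\{0,1\}$-valued functions, for which we have a distribution-free PAC learner. These learners share a time bound polynomial in $d$ and the inverse accuracy.

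In case (a), an arithmetic operation or a link evaluation counts as one step. Running times include evaluating a prediction. Implied constants may depend on the fixed rate $\pi$ and on the PAC learner.

### 3.2 Theoretical Results

We begin with the number of users. Let $\mathcal N(u)$ be the size of a finite $u$-cover of the possible gate vectors in the norm $\max_j\sup_x|q_j(x)|$.

**Theorem 1.** *Suppose Assumption 1 holds with $\pi\ge1/2$. Given $n$ users and $0<\delta<1$, let $\hat q$ maximize the likelihood of the observed answers over a $u$-cover, where $u=\delta/(2nm)$. With probability at least $1-\delta$,*
$$L(\hat q,q)\le 40\,m\sqrt{\frac{\log(2\mathcal N(u)/\delta)}{n}} .$$

Under Assumption 2(a), $\log\mathcal N(u)=O(md\log(\Gamma/u))$. The bound then covers all $2^m$ batches with polynomially many users. The next theorem shows that no smaller rate gives such a bound.

**Theorem 2.** *Fix $0<\pi<1/2$. For infinitely many $m$ there are a DAG on $m$ nodes and a mask law of rate $\pi$ with the following property. Any estimator of $\eta_V$ that has error at most $1/m$ with probability $2/3$, for all constant gates, needs $m^{\Omega(\log m)}$ users. If $\pi\le1/3$, there are such instances on which error $1/10$ needs at least $2^{m/3}/6$ users.*

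The estimator of Theorem 1 searches an exponentially large cover. Strictly above one half, that search can be avoided.

**Theorem 3.** *Fix $\pi>1/2$, and suppose Assumptions 1 and 2 hold. For $0<\varepsilon<1$, STAIR returns $\hat q$ with $L(\hat q,q)\le\varepsilon$ with probability at least $0.9$. Its running time and number of users are*
$$(md/\varepsilon)^{O(\log m)},$$
*multiplied by a polynomial in $\log\Gamma$ in case (a).*

Theorem 3 needs no condition on an optimization landscape. In case (b), STAIR uses the gate learner only as a black box. For such algorithms, both the strict inequality and the logarithmic exponent are necessary.

**Theorem 4.** *Fix an integer $\Delta\ge2$ and let $\pi=1-1/\Delta$. For infinitely many $m$, with $d=2m^3$, there is a distribution over oracles and instances of rate $\pi$ with the following properties.*

1. *With probability $1-o(1)$, Assumption 2(b) holds relative to the oracle.*
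2. *For a fixed node $j$, every oracle algorithm taking at most $T$ steps has $\mathbb E|\hat\eta_j(X)-\eta_j(X)|\ge 1/2-o(1)$, where the expectation includes the oracle and the instance. Here $T=2^{m/4}$ if $\Delta=2$, and $T=(md)^{\Omega(\log m)}$ if $\Delta\ge3$.*

Our last result uses no oracle. In the *noisy parity problem*, one sees pairs $(X,\chi_z(X)\oplus e)$. Here $X$ is uniform on $\{0,1\}^d$, $\chi_z(x)=z^\top x\bmod 2$ for an unknown $z\in\{0,1\}^d$, and $e\sim\mathrm{Bernoulli}(1/8)$ is independent noise. The goal is to output, with probability $1/2$, a predictor of $\chi_z$ with error at most $1/10$. The best known running time is $2^{O(d/\log d)}$ (Blum, Kalai and Wasserman, 2003).

**Theorem 5.** *Fix $0<\pi<1/2$. Suppose an algorithm achieves $d_2(\hat\eta,\eta)\le\varepsilon$ with probability $2/3$ on all instances satisfying Assumptions 1 and 2(a), in time polynomial in $m,d,\Gamma$ and $1/\varepsilon$. Then noisy parity can be solved in polynomial time. If $\pi\le1/3$, the same holds with "quasi-polynomial" in both places.*

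These marginals can be estimated from polynomially many users at any fixed rate, by the likelihood argument of Section A.2. With complete answers they can be learned in polynomial time, by Lemma 3 with $W$ equal to the product of the parents' labels. The hardness therefore comes from the missing answers alone, and it applies to every architecture and optimizer.

## 4 Discussion

If each permission is shown to more than half of the users, independently of who they are, then no assignment of questions can hide the gates from the learner. Below one half, some assignments do hide them. These lower bounds concern the worst case, and a particular design with a lower rate may still be easy.

Three limits should be stated. First, for monotone-link gates we do not locate the computational threshold exactly. If noisy parity has no quasi-polynomial algorithm, Theorems 3 and 5 separate $\pi>1/2$ from $\pi\le1/3$. We do not know whether polynomial time is possible above $1/2$, or quasi-polynomial time for $1/3<\pi\le1/2$. Second, the links in the proof of Theorem 5 are ramps between two positive levels, so that theorem does not cover purely logistic gates. Third, the positive results assume conditionally independent gates and masks that are independent of the user. Latent user effects and informative skipping remain to be studied.

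# Supplementary Material

For a vector $s$ indexed by nodes, we write $s(C)=\sum_{a\in C}s_a$ and $|s|(C)=\sum_{a\in C}|s_a|$.

## A Proofs of Theorems 1 and 2

### A.1 A stability inequality

**Lemma 1.** *Let $\pi\ge1/2$ and let $q,q'\in[0,1]^m$ be constant gates. Let $\tau_O$ be the total variation distance between the two laws of $Y_O$. Then*
$$\max_S|\eta_S-\eta'_S|\le27\,m\,\mathbb E\,\tau_O .$$

**Proof.** Take any $\tau>\mathbb E\tau_O$ and put $\theta=(2m+1)\tau$. It suffices to prove $|\eta_T-\eta'_T|\le9\theta$ for every closed $T$. We may assume $\theta\le1$.

*Step 1: a bound on the log ratio.* Suppose $\mu=\min(\eta_T,\eta'_T)>0$, and put $s_a=\log(q_a/q'_a)$ for $a\in T$. Fix $O$. For $S\subseteq O\cap T$, both $\eta_S$ and $\eta'_S$ are at least $\mu$, and they differ by at most $\tau_O$. Hence $|s({\downarrow}S)|\le\tau_O/\mu$.

List $O\cap T$ as $c_1<\dots<c_k$, and partition $T$ into the sets
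$$C_i={\downarrow}\{c_1,\dots,c_i\}\setminus{\downarrow}\{c_1,\dots,c_{i-1}\}\quad(1\le i\le k),\qquad C_0=T\setminus{\downarrow}(O\cap T).$$
For $i\ge1$ we have $C_i\cap O=\{c_i\}$ and $|s(C_i)|\le2\tau_O/\mu$. Also $C_0\cap O=\emptyset$. Therefore
$$|s_{c_i}|\le|s|(C_i\setminus O)+2\tau_O/\mu,\qquad |s(T)|\le|s|(C_0)+\tau_O/\mu .$$
Adding these inequalities gives
$$|s(T)|+|s|(T\cap O)\le|s|(T\setminus O)+(2m+1)\tau_O/\mu .$$
Each node is at least as likely to be observed as to be hidden. Taking expectations over $O$ thus yields
$$|\log(\eta_T/\eta'_T)|=|s(T)|\le\theta/\mu. \tag{S.1}$$

*Step 2: removing the dependence on $\mu$.* If $\min(\eta_T,\eta'_T)=\mu\ge\theta$, then (S.1) gives $|\eta_T-\eta'_T|\le\mu(e^{\theta/\mu}-1)\le2\theta$.

Otherwise, let $U$ be the longest initial segment of $T$ with $\min(\eta_U,\eta'_U)\ge\theta$, and let $j$ be the next node of $T$. The sets $U$ and $\mathrm{Anc}(j)\subseteq U$ are closed. Let $\rho$ and $\rho'$ be the products of $q_a$ and of $q'_a$ over $U\setminus\mathrm{Anc}(j)$. Applying (S.1) to both closed sets gives $|\log(\rho/\rho')|\le2$. Moreover $|\eta_j-\eta'_j|\le2\tau$, because $j$ is observed with probability at least $1/2$.

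By symmetry, assume $\eta'_{U\cup\{j\}}=\rho'\eta'_j<\theta$. Then
$$\eta_{U\cup\{j\}}=\rho\,\eta_j\le e^2\rho'\eta'_j+2\tau\le9\theta .$$
So both $\eta_T$ and $\eta'_T$ lie in $[0,9\theta]$. ∎

### A.2 Proof of Theorem 1

Let $q^0$ be a member of the cover within $u$ of $q$. Coupling the gates shows that the laws of the whole sample under $q$ and $q^0$ are within $nmu=\delta/2$ in total variation. We may therefore work under $q^0$, at a cost of $\delta/2$ in probability.

For $q'$ in the cover, let $\alpha(q')$ be the Hellinger affinity between the laws of $(X,O,Y_O)$ under $q'$ and $q^0$. Apply Markov's inequality to the square root of the likelihood ratio. It shows that the likelihood of $q'$ is at least that of $q^0$ with probability at most $\alpha(q')^n\le e^{-n(1-\alpha(q'))}$. By a union bound, with probability at least $1-\delta/2$,
$$1-\alpha(\hat q)\le n^{-1}\log(2\mathcal N(u)/\delta).$$
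The total variation distance between the two laws is at most $\sqrt{2(1-\alpha(\hat q))}$. Applying Lemma 1 at each $x$ and integrating gives
$$L(\hat q,q^0)\le27m\sqrt{2n^{-1}\log(2\mathcal N(u)/\delta)} .$$
Finally $L(q^0,q)\le mu\le1/(2n)$, and the triangle inequality completes the proof. ∎

### A.3 Hidden signals

Given a DAG and a mask law, a *$(g,\ell)$-hidden signal* is a vector $s$ with $|s|(V)=1$ and $s(V)=g$ that has the following property. For every possible mask $O$, the set ${\downarrow}O$ has a partition into *blocks* such that

- ${\downarrow}\{v\}$ is a union of blocks for each $v\in O$, and
- $\sum_{C}|s(C)|\le\ell$, where the sum runs over the blocks.

The first condition makes $Y_O$ a function of the block variables $\prod_{a\in C}B_a$, which are independent given $X$.

**Lemma 2.**

*(i) For even $R$, there is a $(1/3,\,2^{-R})$-hidden signal on $3R$ nodes with observation rate $1/3$.*

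*(ii) Let $0<\pi<1/2$ and $\kappa=1-2\pi$. For every integer $h\ge1$, there is a $(g,\ell)$-hidden signal with observation rate $\pi$ and*
$$2h^24^h\le m\le2h^26^h,\qquad g\ge 2^{-h}/3,\qquad \ell\le2^{-h^2}+2^{h-\kappa h^2}.$$

Part (i) uses the classical fact that a layered order has an exponentially large Möbius function (see Ziegler, 1991). Part (ii) slows this growth and spreads it over $h$ coordinates, so that rarely observed nodes have negligible weight and can be deleted. In both parts we specify a partial order, whose cover relations are the edges of the DAG.

**Proof.** (i) The nodes are pairs $(r,i)$ with $1\le r\le R$ and $i\in\{1,2,3\}$. Put $(r,i)\prec(r',i')$ whenever $r<r'$. The mask is the column $\{(r,i):r\le R\}$ for a uniform $i$.

Before normalization, let $s_{(r,i)}=(-2)^r$. For column $i$, the $r$th block consists of $(r,i)$ and the nodes $(r-1,i')$ with $i'\ne i$. The first $r$ blocks make up ${\downarrow}\{(r,i)\}$. The first block has sum $-2$, and all others have sum zero. Since $s(V)=2^{R+1}-2$ and $|s|(V)=3s(V)$, normalization gives the claim.

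(ii) Put $\rho=2^{-h}$, $\lambda=1+\rho$, $R=2h^22^h$ and $k=\lfloor\kappa h\rfloor$. For a word $w\in\{0,1,*\}^h$, let $|w|$ be its number of stars. The nodes are the pairs $(r,w)$ with $1\le r\le R$ and $|w|\le k$, which gives the bounds on $m$.

Put $(r,w)\preceq(r',w')$ if every star position of $w'$ is a star position of $w$, and $w,w'$ differ in at most $r'-r$ positions. This is a partial order, by the triangle inequality for Hamming distance. The mask is
$$O=\{(r,w):w_i=b\},$$
with $i\le h$ and $b\in\{0,1\}$ uniform. A node is observed with probability $(h-|w|)/(2h)\ge\pi$.

Fix $i$ and $b$. Let $w^{c}$ denote $w$ with its $i$th letter replaced by $c$. Define $\phi(r,w)=(r,w)$ if $w_i=b$, and $\phi(r,w)=(r+1,w^{b})$ otherwise. For $v\in O$ and any node $u$,
$$u\preceq v\iff\phi(u)\preceq v .$$
Indeed, if $u\notin O$, then $\phi$ lowers both the Hamming distance to $v$ and the level difference by one, and it leaves the condition on stars unchanged. Both sides fail if $\phi(u)$ has level $R+1$. Hence the fibers $\phi^{-1}(v)$, $v\in O$, partition ${\downarrow}O$ and satisfy the first condition on blocks.

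Before normalization, let $s_{(r,w)}=(-\lambda)^r\rho^{|w|}$. The fiber of $(r,w)\in O$ consists of those of
$$(r,w),\qquad(r-1,w^{1-b}),\qquad(r-1,w^{*})$$
that are nodes. If all three are nodes, the fiber has sum
$$(-\lambda)^{r-1}\rho^{|w|}(-\lambda+1+\rho)=0 .$$
The exceptions have $r=1$, or have $r\ge2$ and $|w|=k$. In the latter case the sum has absolute value $\lambda^{r-1}\rho^{k+1}$.

Put $M=\sum_{|w|\le k}\rho^{|w|}\ge2^h$ and $\Sigma=\sum_{r=1}^R\lambda^r$, so that $|s|(V)=M\Sigma$. After normalization, the absolute block sums total at most
$$\frac{M\lambda+3^h\rho^{k+1}\Sigma}{M\Sigma}\le\lambda^{1-R}+2^h\rho^{k+1}\le2^{-h^2}+2^{h-\kappa h^2},$$
where we used $\lambda\ge2^\rho$ and $k+1>\kappa h$. Since $R$ is even, pairing consecutive levels gives $g=(\lambda-1)/(\lambda+1)\ge\rho/3$. ∎

### A.4 Proof of Theorem 2

Given a $(g,\ell)$-hidden signal, consider the two gate vectors $q^\pm_a=\exp(-|s_a|\pm s_a)$. Their values of $\eta_V$ are $e^{-1\pm g}$, which differ by at least $2g/e$.

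The variable of a block $C$ has success probability $\exp(-|s|(C)\pm s(C))$. These two numbers differ by at most $2|s(C)|$. The laws of one user's data are therefore within $2\ell$ in total variation.

An estimator whose error is below $g/e$ with probability $2/3$ distinguishes the two models. This requires $2n\ell\ge1/3$, so $n\ge1/(6\ell)$. In Lemma 2(i), $g/e>1/10$ and $\ell=2^{-m/3}$. In Lemma 2(ii), $\log m=\Theta(h)$, and for large $h$ we have $g/e>1/m$ and $\ell=m^{-\Omega(\log m)}$. ∎

## B The Guarantee for STAIR

### B.1 Learning one gate with inexact weights

The error of each stage must be linear in the error of the previous stage. A square-root bound, iterated $\Theta(\log m)$ times, would not give quasi-polynomial time.

**Lemma 3.** *Let $q$ be a gate as in Assumption 2, and let $0<\tau<1$. Suppose we can sample triples $(X,W,Z)$ with $W\in[0,1]$ and $Z\in\{0,1\}$, and that some unobserved $W^*\in[0,1]$ satisfies*
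$$\mathbb E[Z\mid X,W,W^*]=W^*q(X),\qquad\mathbb E|W-W^*|\le\tau .$$
*In case (b), suppose also that $W$ and $W^*$ are Boolean. Then one can find, with probability $1-\delta$, a function $\hat q:\mathcal X\to[0,1]$ with*
$$\mathbb E\big[W\,|\hat q(X)-q(X)|\big]\le\Lambda\tau .$$
*In case (a), $\Lambda=162\,d^{5/2}$. In case (b), $\Lambda$ is polynomial in $d$ and $\log(2/\tau)$, and $\hat q$ is Boolean. The time is polynomial in $d$, $1/\tau$, $\log(1/\delta)$ and, in case (a), $\log\Gamma$.*

The proof of (a) combines the monotone residual of Kakade et al. (2011) with the rescaling and ellipsoid ideas used for noisy halfspaces (Cohen, 1997; Blum et al., 1998). The proof of (b) is the clean-subsample argument of Kearns and Li (1993).

**Proof of (a).** Write $q(x)=\sigma(\beta^{*\top}x)$, and let $\mathcal B$ be the ball of radius $\tau/\Gamma$ about $\beta^*$. Every $\beta\in\mathcal B$ satisfies $|\sigma(\beta^\top x)-q(x)|\le\tau$. We maintain an ellipsoid $\{c+Au:\|u\|\le1\}$ containing $\mathcal B$, starting from the ball of radius $\Gamma+1$ about the origin.

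Put $y=c^\top X$, $\omega=\|A^\top X\|$ and $\xi=A^\top X/\omega$, with $\xi=0$ if $\omega=0$. Define
$$v_\beta(u)=\mathbb E\big[W\{\sigma(\beta^\top X)-\sigma(y+\omega\,\xi^\top u)\}\,\xi\big].$$
If $\beta=c+Au'$, then $\beta^\top X=y+\omega\,\xi^\top u'$, and monotonicity gives $v_\beta(u)^\top(u'-u)\ge0$.

Let $\zeta=1/(4d)$, and call $0,\pm\zeta e_1,\dots,\pm\zeta e_d$ the *probes*. For each probe $u$, use fresh triples to estimate $\mathbb E[\{Z-W\sigma(y+\omega\,\xi^\top u)\}\xi]$ to Euclidean accuracy $\tau$. The estimate $\hat v(u)$ is then within $3\tau$ of $v_\beta(u)$ for every $\beta\in\mathcal B$.

*Case 1: some probe has $\|\hat v(u)\|>24d\tau$.* Every $c+Au'\in\mathcal B$ satisfies $\hat v(u)^\top(u'-u)\ge-6\tau$. Hence
$$\frac{\hat v(u)^\top u'}{\|\hat v(u)\|}\ge-\zeta-\frac1{4d}=-\frac1{2d}.$$
We use the shallow-cut lemma (Grötschel, Lovász and Schrijver, 1988, Section 3.3). For a unit vector $\nu$, it encloses $\{u':\|u'\|\le1,\ \nu^\top u'\ge-1/(2d)\}$ in an explicit ellipsoid whose volume is $e^{-\Omega(1/d)}$ times that of the unit ball. Update the ellipsoid accordingly and repeat. Since it always contains $\mathcal B$, this case occurs $O(d^2\log(\Gamma/\tau))$ times.

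*Case 2: every probe has $\|\hat v(u)\|\le24d\tau$.* Return $\hat q(x)=\sigma(c^\top x)$. Write $v=v_{\beta^*}$ and $\beta^*=c+Au^*$, so that $\|v(u)\|\le27d\tau$ at every probe. Put $\zeta'=\zeta/\sqrt d$.

By monotonicity,
$$\mathbb E\big[W\,|q-\hat q|\,|\xi^\top u^*|\big]=v(0)^\top u^*\le27d\tau .$$
The points with $|\xi^\top u^*|>\zeta'$ therefore contribute at most $27d\tau/\zeta'=108d^{5/2}\tau$ to the error.

At all other points, $|q-\hat q|\le D:=\sigma(y+\zeta'\omega)-\sigma(y-\zeta'\omega)$. When $\omega>0$, some coordinate has $|\xi_i|\ge d^{-1/2}$. Thus
$$d^{-1/2}\,\mathbb E[WD]\le\sum_i\mathbb E\big[W|\xi_i|\{\sigma(y+\zeta\omega|\xi_i|)-\sigma(y-\zeta\omega|\xi_i|)\}\big]=\sum_ie_i^\top\{v(-\zeta e_i)-v(\zeta e_i)\}\le54d^2\tau .$$
These points contribute at most $54d^{5/2}\tau$, which gives the stated $\Lambda$. By Hoeffding's inequality and a union bound, the stated time suffices for all the estimates.

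**Proof of (b).** Schapire (1990) shows that a polynomial-time PAC learner can be boosted to one whose sample size for error $\alpha$ is $1/\alpha$ times a polynomial in $d$ and $\log(1/\alpha)$. So for all $\alpha\ge\tau$, at most $\Lambda_0/\alpha$ examples give error $\alpha$ with probability $0.9$. Here $\Lambda_0\ge1$ is polynomial in $d$ and $\log(2/\tau)$.

Estimate $p=\mathbb P(W=1)$ by $\hat p$ to accuracy $\tau$. If $\hat p\le20\Lambda_0\tau$, any Boolean function will do. Otherwise, run the learner with $\alpha=20\Lambda_0\tau/\hat p$ on the pairs $(X,Z)$ that have $W=1$.

The learner uses at most $p/(10\tau)$ examples, and each has $Z\ne q(X)$ with probability at most $\tau/p$. With probability at least $0.8$, the run therefore agrees with a successful run on correct labels. It then returns $\hat q$ with $\mathbb E[W|\hat q-q|]\le p\alpha\le40\Lambda_0\tau$.

Repeat $O(\log(2/\delta))$ times, stopping any run that exceeds its time bound. Estimate $\mathbb E[W|\hat q-Z|]$ to accuracy $\tau$ for each output, and keep the best. That expectation is within $\tau$ of $\mathbb E[W|\hat q-q|]$, so $\Lambda=40\Lambda_0+4$ suffices. ∎

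### B.2 The recursion has logarithmic depth

**Lemma 4.** *With probability at least $0.95$ over Step 1, both of the following hold.*

*(i) For every $r\le t$ and every task in $\mathcal S_r$, a fresh mask is $r$-good with probability at least $\gamma$.*

*(ii) Every task belongs to $\mathcal S_t$.*

**Proof.** There are at most $m2^m$ tasks, and the masks drawn for stage $r$ are independent of $\mathcal S_{r-1}$. By Hoeffding's inequality, with probability at least $0.95$ all the empirical frequencies in Step 1 are within $\gamma$ of their means. Assume this event.

Then (i) holds, because an $r$-good mask remains good at later stages. Also, for a task $(K,j)\notin\mathcal S_r$, a mask is $r$-good with probability at most $3\gamma$. Hence
$$\mathbb P\big(j\in O\text{ and some subtask under }O\text{ lies outside }\mathcal S_{r-1}\big)\ge\pi-3\gamma=\tfrac12+\gamma. \tag{S.2}$$

Call a list of tasks $(K_1,j_1),\dots,(K_M,j_M)$ *triangular* if $j_a\in K_b$ whenever $a<b$. Since $j_b\notin K_b$, the nodes of a triangular list are distinct, and so $M\le m$.

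Suppose a triangular list of length $M$ lies outside $\mathcal S_r$, where $r\ge1$. By averaging, there is a single mask $O$ for which the event in (S.2) holds for at least $(1/2+\gamma)M$ of its tasks. Discard the others. Immediately before each remaining task $(K_a,j_a)$, insert one of its subtasks $(K'_a,j'_a)$ under $O$ that lies outside $\mathcal S_{r-1}$.

The new list is triangular. First, $j'_a\in\mathrm{Anc}(j_a)\subseteq K_a$. Second, for remaining indices $a<b$ we have $j_a\in K_b\cap O$. So both $j_a$ and its ancestor $j'_a$ lie in $K_b^O$, which is contained in both $K'_b$ and $K_b$.

The new list lies outside $\mathcal S_{r-1}$ and has length at least $(1+2\gamma)M$. A single task outside $\mathcal S_t$ would thus produce a triangular list of length at least $(1+2\gamma)^t>m$, which is impossible. This proves (ii). ∎

### B.3 Proof of Theorem 3

Condition on the event of Lemma 4. Every stage-$r$ task that is not void then lies in $\mathcal S_r$. Put
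$$F=m^2(\Lambda+1)/\gamma,\qquad\tau_r=\varepsilon F^{\,r-t-1}\quad(1\le r\le t+1).$$
Here $\Lambda$ bounds the factor in Lemma 3 for all tolerances $\tau\ge\tau_1$. A sufficiently large fixed power of $md/\varepsilon$ serves, because $\log(1/\tau_1)$ is then $O(\log m\cdot\log(md/\varepsilon))$. At stage $r$, use Lemma 3 with tolerance $\tau_r$ and $\delta=1/(20mt)$.

Let $(K,j)$ be a random stage-$r$ task, independent of $X$, and define
$$e_r=\mathbb E\big[\eta_K(X)\,|\hat q_{r,j}(X)-q_j(X)|\big].$$
Void draws contribute zero. All stage-0 draws are void, so $e_0=0$. We prove by induction that $me_r\le\tau_{r+1}$, provided that no call to Lemma 3 fails.

*Step 1: the hypotheses of Lemma 3 hold.* Fix $r$ and $j$. Put $W^*=\prod_iq_{a_i}(X)$ for an accepted user, and $W^*=0$ otherwise.

Condition on $X$, on a task $(K,j)$ and on an $r$-good mask $O$. Acceptance is then the event that $B_a=1$ for all $a\in K^O$, which has probability $\eta_{K^O}(X)$. On that event, $Y_j=B_j\prod_iB_{a_i}$, and none of these nodes lies in $K^O$. Hence $\mathbb E[Z\mid X,W,W^*]=W^*q_j(X)$. In case (b), both weights are Boolean.

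Write $(K_i,a_i)$ for the subtasks (1). Telescoping the two products gives, at every $x$,
$$\eta_{K^O}\Big|\prod_i\hat q_{r-1,a_i}-\prod_iq_{a_i}\Big|\le\sum_i\eta_{K_i}\,|\hat q_{r-1,a_i}-q_{a_i}| .$$
The user's mask is independent of $X$ and has the same law as the mask used in sampling tasks. That sampling selects each subtask with probability $1/m$. Taking expectations gives
$$\mathbb E|W-W^*|\le me_{r-1}\le\tau_r .$$

*Step 2: the error at stage $r$.* By Lemma 3 and the last display, $\mathbb E[W^*|\hat q_{r,j}-q_j|]\le(\Lambda+1)\tau_r$. Given $X$, a task $(K,j)$ and an $r$-good mask, the mean of $W^*$ is
$$\eta_{K^O\cup\mathrm{Anc}(j)}(X)\ge\eta_K(X),$$
because $K^O\cup\mathrm{Anc}(j)\subseteq K$. The mask is $r$-good with probability at least $\gamma$. Summing over $j$ gives $\gamma e_r\le m(\Lambda+1)\tau_r$, which is the claim $me_r\le\tau_{r+1}$.

*Step 3: conclusion.* Telescoping over ${\downarrow}S$ in increasing order gives $|\hat\eta_S-\eta_S|\le\sum_j\eta_{\mathrm{Anc}(j)}|\hat q_j-q_j|$ for every $S$. Therefore
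$$L(\hat q,q)\le me_t\le\tau_{t+1}=\varepsilon .$$
The total failure probability is at most $0.05+mt\delta=0.1$.

A membership test for $\mathcal S_r$ makes at most $Nm+1$ tests for $\mathcal S_{r-1}$, so it takes time $m^{O(t)}$. There are $mt$ fits, each polynomial in $d$ and $1/\tau_1=(md/\varepsilon)^{O(t)}$, and in $\log\Gamma$ in case (a). Since $t=O(\log m)$, the theorem follows. ∎

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

*The hierarchy.* Use $\Delta$ colors and a depth parameter $D$. Start from one colored node, the *sink*. Give each node at distance less than $D$ from the sink $\Delta-1$ new parents, one of each color other than its own. The mask hides all nodes of one uniformly chosen color, so the rate is $1-1/\Delta$.

Put $T=\min(m^{D/2},2^{m/4})$. If $\Delta=2$, then $D=m-1$. If $\Delta\ge3$, then $D\ge\log m/\log\Delta$. In both cases $T$ has the stated size for large $m$.

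*The oracle and the gates.* Let $\lambda=m^2$, and let $H(k,u)$ be a uniformly random function from pairs of $\lambda$-bit strings to $\lambda$-bit strings. Call $(u,v)$ *valid for the key $k$* if $v=H(k,u)$. The oracle evaluates $H$. It also answers *recovery queries*: given $\lambda$ pairs with distinct first entries, it returns the keys for which all of them are valid.

Call $H$ *regular* if no two keys share $\lambda$ valid pairs. This fails with probability at most $2^{2\lambda}/\lambda!=o(1)$.

A feature vector consists of $m$ pairs $(u_j,v_j)$. Gate $j$ has a key $k_j$, and it equals zero exactly when $(u_j,v_j)$ is valid for $k_j$. For regular $H$, these gates are PAC learnable. If a sample has fewer than $\lambda$ distinct refused pairs, refuse exactly those pairs. Otherwise, recover the key. The output is consistent with the sample and comes from a class of size $2^{O(\lambda^2)}$, so $O(\lambda^2/\alpha)$ examples give error $\alpha$. This proves part 1.

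*The users.* Choose the keys uniformly and independently. For each user, choose $J\in V\cup\{\text{none}\}$. It equals "none" with probability $1/2$. Otherwise it equals $a$ with probability proportional to $m^{-\mathrm{dist}(a,\text{sink})}$. The pair at node $J$ is a uniform valid pair for $k_J$, and all other pairs are uniform. Barring an accidentally valid pair, $Y_j=0$ exactly when $J\preceq j$.

For these labels, a node at distance $D$ is refused with probability at most $((\Delta-1)/m)^D$. With probability $1-o(1)$, this happens for none of $T$ users. For any observation that shows no such refusal,
$$\mathbb P(J=j\mid O,Y_O)\le\frac m{m+1}\qquad\text{for every }j. \tag{S.3}$$
To see this, consider the possible positions of $j$.

- If $j$ is observed and at distance $D$, the conditional probability is zero.
- If $j$ is observed and closer to the sink, its hidden parent gives the same observation and is $1/m$ times as likely.
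- If $j$ is hidden, its child gives the same observation and is more likely. For the sink, "none" plays the role of the child.

*A coupling.* Generate $T$ training users and one test user as follows. Draw a uniform function $H_0$, the keys, uniform pairs $(u_{ij},v_{ij})$, the masks and the variables $J_i$, all independently. Define the labels from the $J_i$. Obtain $H$ from $H_0$ by overwriting each row $k_j$: set $H(k_j,u_{ij})=v_{ij}$ whenever $J_i=j$, and use fresh uniform values elsewhere in that row.

This reproduces the true experiment unless two keys or two strings $u_{ij}$ coincide, or a pair is accidentally valid. Those events have probability $O(T^2m^22^{-\lambda})=o(1)$.

Run the algorithm on these data with the oracle of $H_0$. Its view is independent of the keys and of the test user's $J$. The test label at the sink is a fair coin, so the expected error is at least $1/2$. The run with the oracle of $H$ is identical unless one of two events occurs in the run with $H_0$.

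The first event is that a query names or returns some $k_j$. For regular $H_0$, each query involves at most one key, so this has probability at most $Tm2^{-\lambda}+o(1)$.

The second event is that a recovery query contains $\lambda$ pairs that are all valid for some $k_j$ under $H$. Condition on $H_0$, the observed data and the algorithm's coins. The queries are then fixed, and the $J_i$ are independent and satisfy (S.3). For the test user, the prior gives the same bound. A submitted pair $(u,v)$ is valid for $k_j$ only if $u=u_{ij}$ for a user with $J_i=j$, or a fresh uniform value equals $v$. Distinct strings $u$ involve distinct users and distinct fresh values. The second event therefore has probability at most
$$Tm\Big(\frac m{m+1}+2^{-\lambda}\Big)^{\lambda}+o(1)\le Tm\,e^{-m/2}+o(1)=o(1).$$
This proves part 2, with the sink as the fixed node. ∎

### C.2 Proof of Theorem 5

*The hierarchy.* Take a $(g,\ell)$-hidden signal $s$ on a node set $V_0$. For the first claim, use Lemma 2(ii) with $h=\lceil\log_2d\rceil$. For the second, use Lemma 2(i) with $R=2d$. In both cases $|V_0|$ and $1/g$ are polynomial in $d$. The value of $\ell$ is $d^{-\Omega(\log d)}$ in the first case and $4^{-d}$ in the second.

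Form $d$ disjoint copies of the DAG, and add a node $\star$ that has every other node as a parent. Draw one mask $O\subseteq V_0$, use it in every copy, and always observe $\star$. The observation rate is at least $\pi$.

Let $X$ be uniform on $\{0,1\}^d$, and let $\psi(y)=\min(1,\max(0,y))$. Put $q_\star=1/2$, and give node $a$ of copy $k$ the gate
$$q_{k,a}(x)=\exp\Big(-\frac{|s_a|+(-1)^{k-1}s_a\,\psi(z^\top x-k+1)}{d}\Big).$$
This is a known nondecreasing 1-Lipschitz function of $z^\top x$ or of $-z^\top x$, with values in $(0,1]$. So Assumption 2(a) holds with $\Gamma=d$.

Since $\sum_{k=1}^d(-1)^{k-1}\mathbf 1\{z^\top x\ge k\}=\chi_z(x)$, every $C\subseteq V_0$ satisfies
$$\prod_{k=1}^d\prod_{a\in C}q_{k,a}(x)=\exp\big(-|s|(C)-s(C)\chi_z(x)/d\big). \tag{S.4}$$
In particular, $\eta_\star(x)=\frac12\exp(-1-g\chi_z(x)/d)$. Its two values differ by at least $g/(10d)$.

*Simulating a user.* Given a noisy parity example $(X,y)$, draw $O$ and put $C_0=V_0\setminus{\downarrow}O$. The observed answers are determined by two kinds of variables, all independent given $X$.

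The first kind are the block variables in each copy. Generate the variable of block $C$ with success probability $\exp(-|s|(C)/d)$, which does not involve $z$. Its true success probability differs from this by at most $|s(C)|/d$. The total error over blocks and copies is at most $\ell$.

The second kind is a single variable, the product of $B_\star$ and the variables $B$ of all copies of $C_0$. By (S.4), its success probability is $p_{\chi_z(X)}$, where
$$p_b=\tfrac12\exp\big(-|s|(C_0)-s(C_0)\,b/d\big)\in[e^{-2}/2,\ 1/2],\qquad|p_0-p_1|\le1/d .$$
Generate it with success probability $\tilde p_y=p_y+(p_y-p_{1-y})/6$, which lies in $[0,1]$ for $d\ge3$. Since $\frac78\tilde p_b+\frac18\tilde p_{1-b}=p_b$, this variable has exactly the required law given $X$.

Thus $n$ simulated users are within $n\ell$ of $n$ true users in total variation.

*Recovering the parity.* Run the learner with $\varepsilon=g/(200d\sqrt m)$. Under either time bound, $n\ell=o(1)$. With probability $2/3-o(1)$, the output therefore satisfies
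$$\mathbb E|\hat\eta_\star-\eta_\star|\le\sqrt m\,d_2(\hat\eta,\eta)\le \frac{g}{200d}.$$
Compare $\hat\eta_\star(x)$ with the midpoint of the two values of $\eta_\star$. A wrong answer requires an error of at least $g/(20d)$. By Markov's inequality, the resulting predictor of $\chi_z$ has error at most $1/10$. ∎
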